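\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}

\title{On the optimal long-run noise stability of the phase\\ in the multi-type Ehrenfest process with catastrophes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-type Ehrenfest process with catastrophes is a quasi birth-death process with levels $0,\dots,N$ and $d\ge2$ phases. Its phase changes only at the origin, according to a fixed irreducible stochastic matrix. We generate the process from a Poisson noise by an arbitrary causal scheme, and run it again after resampling a fraction $\eps$ of the noise. Stability is the sum, over the phases $j$, of the long-run probability that the second run is in phase $j$ given that the first one is. Under the diffusive scaling, as $N\to\infty$ and $\eps\to0$ at any relative speed, we prove that the largest possible stability is
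\[
\max\big\{2,\;1+(d-1)N^{-\sqrt{2\eps}/\pi}\big\}+o(1),
\]
whatever the switching matrix and the catastrophe rate. For $d\ge3$ the phase can thus be made stable exactly when $\eps\log^2N\to0$, and the optimal scheme changes at an explicit point of the critical window.
\end{abstract}

\section{Introduction}

A quasi birth-death (QBD) process is a Markov chain whose state consists of a level, which moves by unit steps, and a phase; see \cite{LR}. In the multi-type Ehrenfest process of Di Crescenzo, Martinucci and Spina \cite{DMS} the level has linear rates, and the phase is updated by a stochastic matrix ${\bf C}$ whenever the level leaves $0$. In \cite{DNMS}, Di Nunno, Martinucci and Spina add catastrophes, compute transient and stationary laws, and obtain an Ornstein--Uhlenbeck approximation on a star graph with $d$ rays.

For the classical Ehrenfest model, the diffusion approximation says more than convergence of laws. The chain can be driven by Poisson clocks so that, on the diffusive scale, its path depends only on their Gaussian fluctuations \cite{Kurtz}. Resampling a small fraction of the events then has a small effect. This is noise stability in the sense of \cite{BKS}. Phase switching puts this property in doubt. The current phase is settled at a single one of the roughly $\sqrt N$ departures from the origin made per unit time, and under cyclic switching it is their number modulo $d$. The question is how stable the phase can be made by choosing how to drive the chain.

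An obstruction is known. Tsirelson \cite{Ts} proved that a Brownian filtration carries no Walsh Brownian motion with three or more rays. In \cite{BEKSY} this is traced to the fact that a Brownian filtration splits into at most two branches at a last exit time. The closest work to ours is that of Schramm and Tsirelson \cite{ST}, who show that the walk on a three-legged spider is not noise stable under any causal coding by random bits. They keep the noise level $\eps$ fixed as the length $N$ of the walk grows. Their bound on simultaneous visits to the origin saves a factor $N^{-O(\eps)}$, so it carries no information when $\eps\ll1/\log N$.

Two constructions in continuous space are also relevant. In Tanaka's equation one Brownian motion drives all the rays \cite{Hajri}. For two rays, Warren \cite{Warren} relates the stability of the sign to the coincidence of the minima of two correlated paths. In the interface equation of Hajri and Raimond \cite{HR} each ray has its own Brownian motion, and the solution is strong for two rays but not for more.

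In the present paper we solve the optimization problem for the model of \cite{DNMS}, in the long run and under the diffusive scaling, as $N\to\infty$ and $\eps\to0$ (Theorem \ref{main}). For $d\ge3$ the critical noise level is $\eps\asymp\log^{-2}N$, and we find the optimal stability throughout this window. A discrete Tanaka scheme is optimal up to
\[
\eps=\frac{\pi^2\log^2(d-1)}{2\log^2N},
\]
and a discrete interface scheme is optimal beyond it. The upper bound covers all causal schemes, including those that use the whole history. It follows that polynomials in the noise of degree $o(\log^2N)$ can capture only one of the $d-1$ degrees of freedom of the phase, and that this order is sharp (Corollary \ref{chaos}).

The proof studies the law of the logarithm of the level of one run while the other is at the origin. Two classical harmonic functions of a wedge give two inequalities involving this law. Maximizing under these inequalities produces both branches of the formula.

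\section{The model}

Let $D=\{1,\dots,d\}$ with $d\ge2$, and let ${\bf C}=(c_{l,j})$ be an irreducible, possibly periodic, stochastic matrix on $D$ with invariant law $(\pi_1,\dots,\pi_d)$. Without a subscript, $\pi$ is the usual constant. The process $X_t=(R_t,J_t)$ has level $R_t\in\{0,\dots,N\}$ and phase $J_t\in D$, and starts at $(0,l_0)$. Its generator $Q$ is given by the following rules:
\begin{description}
\item[\rm(i)] from $(0,l)$ it jumps to $(1,j)$ at rate $\lambda Nc_{l,j}$;
\item[\rm(ii)] from $(k,j)$, $k\ge1$, it jumps to $(k+1,j)$ at rate $\lambda_k=\lambda(N-k)$ and to $(k-1,j)$ at rate $\mu_k=\mu(N+k)$;
\item[\rm(iii)] a catastrophe sends $(k,j)$ to $(0,j)$ at rate $\xi\ge0$.
\end{description}
We use the diffusive scaling of \cite{DNMS}, with the time unit chosen so that $\lambda+\mu=2$:
\begin{equation}\label{scaling}
\lambda=1+\gamma/\sqrt N,\qquad \mu=1-\gamma/\sqrt N,\qquad\gamma\in\mathbb R.
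\end{equation}
The parameters $d,{\bf C},\gamma,\xi$ are fixed and $N$ is large. The letter $K$ denotes positive constants independent of $N$.

Let $\Pi$ be a Poisson random measure on $(0,\infty)\times\mathcal E$ with intensity $dt\,\nu(de)$, where $\nu$ is a finite measure on a standard Borel space $\mathcal E$ of marks. A \emph{causal scheme} is a measurable rule $\Phi$ which, at each atom $(t,e)$, moves the process to the state $\Phi(t,\Pi|_{(0,t)},e)$, and which satisfies, for every past,
\[
\nu\{e:\Phi(t,\Pi|_{(0,t)},e)=y\}=Q(X_{t-},y),\qquad y\ne X_{t-}.
\]
The mark space and $\nu$ are part of the scheme.

For $0<\eps\le1$, let $\Pi'$ be obtained by deleting each atom of $\Pi$ with probability $\eps$ and adding an independent Poisson measure of intensity $\eps\,dt\,\nu(de)$. Atoms belonging to both measures are \emph{common}, and the others are \emph{private}. Let $X'=(R',J')$ be the output of the same scheme on $\Pi'$. The \emph{stability} of the phase is
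\begin{equation}\label{defT}
T_N(\Phi,\eps)=\limsup_{t\to\infty}\frac1t\int_0^t\sum_{j\in D}\frac{\PP(J_s=J'_s=j)}{\pi_j}\,ds .
\end{equation}
Since $\PP(J_s=j)\to\pi_j$, this is at most $d$. It equals $d$ for identical runs and $1$ for independent ones.

Let $F^{(i)}_{s,j}$ be the component of $\one\{J_s=j\}$ in the Poisson chaos of degree $i$. Mehler's formula \cite[Chapters 18 and 20]{LP} states that
\begin{equation}\label{mehler}
\PP(J_s=J'_s=j)=\sum_{i\ge0}(1-\eps)^i\,\|F^{(i)}_{s,j}\|_2^2 .
\end{equation}
In particular $T_N(\Phi,\eps)$ is nonincreasing in $\eps$.

Two schemes will play a special role. The \emph{Tanaka scheme} $\Phi_1$ has four kinds of marks:
\begin{itemize}
\item birth marks $u\in(0,\lambda N]$, with Lebesgue measure, which raise a level $k\ge1$ by one if $u\le\lambda_k$;
\item death marks $u\in(0,2\mu N]$, with Lebesgue measure, which lower a level $k\ge1$ by one if $u\le\mu_k$;
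\item a mark $(l,j)$ of mass $\lambda Nc_{l,j}$, for each $l,j\in D$, which sends $(0,l)$ to $(1,j)$;
\item a catastrophe mark of mass $\xi$.
\end{itemize}
In all other cases a mark has no effect. The \emph{interface scheme} $\Phi_2$ is the same, except that there are $d$ copies of the birth and death marks, and the $j$-th copy acts only in phase $j$.

\begin{theorem}\label{main}
Assume \eqref{scaling}, with $d\ge2$, ${\bf C}$ irreducible, $\gamma\in\mathbb R$ and $\xi\ge0$ fixed. Let $\eps=\eps_N\in(0,1]$ be any sequence. As $N\to\infty$,
\begin{equation}\label{formula}
\sup_\Phi T_N(\Phi,\eps)\le\max\big\{2,\;1+(d-1)N^{-\sqrt{2\eps}/\pi}\big\}+o(1),
\end{equation}
where the supremum is over all causal schemes. If $\eps_N\to0$, then equality holds in \eqref{formula}, and the better of $\Phi_1$ and $\Phi_2$ attains the supremum up to $o(1)$.
\end{theorem}

The proof is completed in Section \ref{sec:opt}.

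\section{Asymptotic regime}

We begin with a single run. Let $m(k)$ be the mean time to reach level $0$ from level $k$.

\begin{proposition}\label{single}
The stationary law of $X$ has the form $\rho(k)\pi_j$. Put $p=\rho(0)$ and $\ell=Np$. Then $\ell\asymp\sqrt N$ and, for all $k$,
\[
\rho(k)\le Kp\,e^{-k^2/(4N)},\qquad m(k)\le Kk/\sqrt N .
\]
For $k\le\sqrt N$ we have $\rho(k)=p\,(1+O(k/\sqrt N))$ and $m(k)=(k/\ell)(1+O(k/\sqrt N))$.
\end{proposition}

The proof is in Appendix \ref{appA}. The product form was obtained in \cite{DNMS} for $\lambda=\mu$. Departures from the origin occur at rate $\lambda\ell$, so $\ell$ will be our unit for rates. We shall often use
\begin{equation}\label{drift}
QR=(\lambda-\mu)N-(2+\xi)R+\mu N\one\{R=0\}.
\end{equation}

An \emph{$\eps$-coupling} is a stationary Markov chain $(X,X')$, with generator $\LL$, which has three properties. It is symmetric under exchange of the coordinates. On functions of one coordinate, $\LL$ acts as $Q$. From each state $(x,x')$, the total rate of jumps that move both coordinates is at most $(1-\eps)|Q(x,x)|$. The stability of such a chain is
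\[
T=\E\big[\one\{J=J'\}/\pi_J\big].
\]

\begin{proposition}\label{reduce}
For every causal scheme there is an $\eps$-coupling with $T=T_N(\Phi,\eps)$.
\end{proposition}
\begin{proof}
Choose $t_n\to\infty$ realizing \eqref{defT}. Along a subsequence, the mean fraction of $[0,t_n]$ spent in each pair state $z$ tends to some $a(z)$, and the mean number of jumps $z\to z'$ per unit time tends to some $b(z,z')$. Inflow equals outflow at every state, and both vanish where $a=0$. Hence the rates $b(z,z')/a(z)$ define a chain on the support of $a$, with stationary law $a$. It is symmetric because $(\Pi,\Pi')$ is. The other two properties are linear constraints satisfied by the predictable jump rates of the original pair, so they survive averaging.
\end{proof}

For $\Phi_1$ and $\Phi_2$ the pair is already an irreducible Markov chain, and we use its stationary version. From now on $\PP$ and $\E$ refer to an $\eps$-coupling, unless a starting state is specified, and $\eps\to0$. Put
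\[
M=\min(R,R'),\qquad W=\max(R,R'),\qquad w=\sqrt N+W.
\]
Proposition \ref{single} and the Cauchy--Schwarz inequality give
\begin{equation}\label{basic}
\PP(W=n)\le Kp,\qquad \E[w;\,M\le k]=o(\ell)\ \text{ if }k=o(\sqrt N).
\end{equation}
Moreover $\PP(W\ge\sqrt N\log N)$ decays faster than any power of $N$.

Call a jump \emph{large} if it changes a level by more than one. Large jumps have total rate at most $2\xi$. At a state with $M\ge1$, Taylor's formula shows that the other jumps contribute to $\LL f(R,R')$ the amount
\begin{equation}\label{taylor}
N(f_{11}+f_{22}+2\beta f_{12})+O\big(w|Df|+w|D^2f|+N|D^3f|\big).
\end{equation}
Here subscripts denote partial derivatives, $|D^3f|$ is maximized over the points of the quadrant within one step in each coordinate, and $2N\beta$ is the rate-weighted sum of the products of the two increments. We have
\begin{equation}\label{beta}
\beta\le1-\eps+O(w/N),\qquad\text{with equality for }\Phi_1 .
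\end{equation}

A \emph{flag} is a $\{0,1\}$-valued process $I$, updated at each jump as a function of its old value and the new pair state. The pair together with finitely many flags is a finite Markov chain, which we take stationary. Let $\langle f\rangle_{I\up}$ be the mean sum, per unit time, of the values of $f$ just after the jumps that switch $I$ on. Define $\langle f\rangle_{I\dn}$ likewise for the jumps that switch it off. For a function $f$ of the pair, the stationarity of $If$ gives the balance equation
\begin{equation}\label{balance}
\E[I\,\LL f]=\langle f\rangle_{I\dn}-\langle f\rangle_{I\up}.
\end{equation}
For instance, take $f=R$ and note that $\E|QR|=O(\ell)$. It follows that passages of $R$ from $[0,a]$ to a level $b\ge2a$ occur at rate $O(\ell/b)$.

The next proposition explains why ${\bf C}$ does not appear in \eqref{formula}.

\begin{proposition}\label{mixing}
Let $\phi=\phi_N$ be uniformly bounded functions of one state, with $\phi(0,l)$ independent of $l$. Suppose that, for each $i\in D$,
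\[
\sup_k|\phi(k+1,i)-\phi(k,i)|+\sum_k|\phi(k+1,i)-2\phi(k,i)+\phi(k-1,i)|\to0 .
\]
Then $\E[(c_{J,j}-\pi_j)\phi(X')\mid R=0]\to0$ for every $j\in D$.
\end{proposition}
\begin{proof}
Since $\sum_l\pi_l(c_{l,j}-\pi_j)=0$, there is $g$ on $D$ with ${\bf C}g(l)-g(l)=c_{l,j}-\pi_j$. Thus $Qg(J)=\lambda N(c_{J,j}-\pi_j)\one\{R=0\}$. Expand $\E\,\LL[g(J)\phi(X')]=0$ into $\E[\phi\,Qg]$, $\E[g\,Q\phi]$ and the contribution of the products of simultaneous increments. The assumptions and Proposition \ref{single} give $\E|Q\phi|=o(\ell)$. The value $g(J)$ changes at mean rate $O(\ell)$, and $\phi(X')$ then changes by $o(1)$ unless the jump is large. So the third term is also $o(\ell)$, and $\E[\phi\,Qg]=o(\ell)$.
\end{proof}

We now turn stability into a count. Set
\[
\theta=(\eps+1/\log N)^{1/8},\qquad H=\lfloor\theta\sqrt N\rfloor .
\]
For the rest of the paper, $I$ is the flag which is switched off when $M=H$ and $J=J'$, and on when $M=0$. The phases are constant while $M\ge1$. Hence $I=0$ implies $J=J'$, while $I=1$ and $J=J'$ imply $M<H$. Define
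\[
\Lambda=\frac H\ell\,\langle1/\pi_J\rangle_{I\dn}.
\]

\begin{proposition}\label{top}
Every $\eps$-coupling satisfies $T\le(1+o(1))\Lambda+o(1)$. For $\Phi_1$ and $\Phi_2$ we also have $T\ge(1-o(1))\Lambda$.
\end{proposition}
\begin{proof}
Let $\tau$ be the mean time for $M$ to reach $0$, as a function of the pair state. Then
\[
T=\E[(1-I)/\pi_J]+\E[I\one\{J=J'\}/\pi_J].
\]
The first term equals $\langle\tau/\pi_J\rangle_{I\dn}$, and the second is nonnegative and $O(\theta)$. When $M=H$ we have $\tau\le m(H)=(1+o(1))H/\ell$. This proves the first claim.

For the second, start $\Phi_1$ or $\Phi_2$ from $R=H\le R'$ and $J=J'$. Let $\sigma$ be the hitting time of $\{M=0\}$, so that $m(H)=\E\sigma+\E m(R_\sigma)$. The event that $\sigma$ is caused by a private catastrophe of $X'$ has probability at most $\eps\xi\,\E\sigma$. Since $\xi m\le1$, it contributes $O(\eps)$ to $\E m(R_\sigma)$.

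Before $\sigma$, common atoms and private catastrophes of $X$ do not increase $(R-R')_+^2$. Private births and deaths give it a drift at most $K\eps N$. At time $\sigma$ it equals $R_\sigma^2$. Therefore the second moment of $R_\sigma$ off the above event is at most $K\eps N\,\E\sigma$. Proposition \ref{single} now gives $\E m(R_\sigma)=O(\sqrt\eps)=o(m(H))$, and so $\tau\ge(1-o(1))H/\ell$.
\end{proof}

\section{The diffusion approximation of the two levels}

Throughout this section we work in the critical window
\begin{equation}\label{window}
\frac{\sqrt{2\eps}\,\log N}{2\pi}\to S\in(0,\infty),
\end{equation}
and constants may depend on $S$. Put
\[
\delta=\arccos(1-\eps),\qquad \omega=\pi-\delta,\qquad \kappa=\delta/\omega .
\]
Then $\delta\asymp1/\log N$ and $\kappa\log\sqrt N\to S$.

The substitution $R=r\sin\varphi$, $R'=r\sin(\varphi+\delta)$ identifies the quadrant with the wedge $\{z=re^{i\varphi}:0\le\varphi\le\omega\}$. Explicitly, $z=(e^{i\omega}R+R')/\sin\delta$. The operator $\partial_{11}+\partial_{22}+2(1-\eps)\partial_{12}$ becomes the Laplacian. We use the harmonic functions
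\[
U=\operatorname{Im}z^{1+\kappa},\qquad V=\operatorname{Im}\big(e^{i\delta}z^{1-\kappa}\big).
\]
The first vanishes on both sides of the wedge. The second is the function of Varadhan and Williams \cite{VW} for the reflected motion. Both are symmetric in $R$ and $R'$. Differentiation gives
\begin{align*}
U_2&=(1+\kappa)r^{\kappa}\frac{\sin\kappa\varphi}{\sin\delta},&
U_{12}&=\kappa(1+\kappa)r^{\kappa-1}\frac{\sin(\omega-(1-\kappa)\varphi)}{\sin^2\delta}\ge0,\\
V_1&=(1-\kappa)r^{-\kappa}\frac{\sin\kappa\varphi}{\sin\delta},&
V_{12}&=-\kappa(1-\kappa)r^{-\kappa-1}\frac{\sin((1+\kappa)\varphi)}{\sin^2\delta}\le0 .
\end{align*}
The formulas for $U_1$ and $V_2$ follow on replacing $\varphi$ by $\omega-\varphi$. In particular $V_1=0$ when $R=0$.

We have $W\le r\le2W/\sin\delta$. Uniformly for $1\le W\le N+1$, it follows that $r^\kappa=(1+o(1))W^\kappa\in[1,K]$ and
\begin{equation}\label{size}
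Mr^\kappa\le U\le(1+\kappa)Mr^\kappa,\qquad V=(1+O(\kappa))Wr^{-\kappa}.
\end{equation}
To check \eqref{size}, take $\varphi\le\omega/2$, where $M=r\sin\varphi$ and $W=r\sin(\varphi+\delta)$. In the same range of $W$,
\begin{equation}\label{deriv}
|DU|+|DV|\le K,\qquad |D^nU|+|D^nV|\le K\delta^{-n}W^{1-n}\quad(n=2,3).
\end{equation}
Finally, for large $N$,
\begin{equation}\label{submod}
0\le V_1V_2\le2V|V_{12}| .
\end{equation}
Indeed, for $\varphi\le\omega/2$ we have $V_1V_2\le r^{-2\kappa}\kappa\varphi/\sin\delta$, whereas $V\ge r^{1-\kappa}\sin\delta$ and $\sin((1+\kappa)\varphi)\ge2\varphi/\pi$.

The central object is the law of
\[
Y=\frac{\log(1+R')}{\log\sqrt N}\qquad\text{under }\PP(\,\cdot\mid R=0).
\]
We pass to a subsequence along which it converges, and call $q$ the limiting distribution function. The tail bound after \eqref{basic} shows that $q(1)=1$. The atom $q(0)$ is the share of the visits to the origin that the two runs make together, on the logarithmic scale.

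\begin{proposition}\label{density}
Let $u\in(0,1)$ be a continuity point of $q$, and let $\log k/\log\sqrt N\to u$. Then $\PP(W\le k)=kp\,(q(u)+o(1))$.
\end{proposition}
\begin{proof}
We may take $k$ integer. Fix a small $\eta>0$.

For the lower bound, let $h=\lfloor kN^{-\eta}\rfloor$, $Z=\max(R+h,R')$ and $f=\min(Z,n)$, where $h<n\le k$. We compare $Z$ with a term that attains the maximum and use \eqref{drift}. This gives
\[
\LL f\ge\lambda N\one\{R=0,R'\le h\}-N\one\{Z=n\}-K\sqrt N\,\one\{Z\le n\}-2\xi n .
\]
Since $\E\LL f=0$, we get $\PP(Z=n)\ge p\,[\PP(R'\le h\mid R=0)-o(1)]$, uniformly in $n$. Now sum over $n$ and use $W\le Z$.

For the upper bound, let $h=kN^\eta$ and $a(R)=(k-R)_+^2/(2k)$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. We have
\[
Qa\ge(N/k)\one\{1\le R<k\}-\lambda N\one\{R=0\}-K\sqrt N\,\one\{R\le k\}.
\]
Apply $\E\LL f=0$ to $f=a(R)\chi(R'/h)$. The term $\E[a\,Q\chi]$ and the products of simultaneous increments are both $O(k\ell/h+k)=o(\ell)$. Therefore
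\[
\PP(1\le R<k,\,R'\le h)\le kp\,[\PP(R'\le2h\mid R=0)+o(1)].
\]
Letting $\eta\to0$ in the two bounds proves the claim.
\end{proof}

To obtain equalities for the Tanaka scheme we need the following estimates, proved in Appendix \ref{appB}.

\begin{lemma}\label{local}
Consider $\Phi_1$. Let $0<\eta<1/2$ and $h_1=\lfloor N^\eta\rfloor$. The following hold with $K$ independent of $\eta$.
\begin{description}
\item[\rm(a)] $\E(R-R')^2\le K(\eps N+\sqrt N)$.
\item[\rm(b)] If both levels start at $1$, and $\sigma$ is the first time that $M=0$ or $W=h_1$, then $\E M_\sigma\ge1-K\eta-o(1)$.
\item[\rm(c)] $\PP(R'\le h_1,\,X\ne X'\mid R=0)\le K\eta+o(1)$.
\end{description}
\end{lemma}

The function $V$ yields the first of our two inequalities.

\begin{proposition}\label{growth}
For every sequence of $\eps$-couplings, $q(u)\ge q(0)e^{Su}$ on $[0,1]$. For $\Phi_1$ we have $q(u)=e^{S(u-1)}$ on $[0,1]$.
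\end{proposition}
\begin{proof}
Take continuity points $0<u<v<1$ of $q$, and put $h=N^{u/2}$, $k=N^{v/2}$. With $\chi$ as above and $\psi(y)=\sqrt{y/(1+y)}$, define
\[
f=g(V),\qquad g(0)=0,\qquad g'(y)=\psi(y/h)\chi(y/k).
\]
Since $yg''(y)\le g'(y)/2$, inequality \eqref{submod} gives $f_{12}\le0$. The Laplacian of $f$ in the wedge is $(1-\kappa)^2r^{-2\kappa}g''(V)$. By \eqref{beta}, the main term of \eqref{taylor} is therefore at least
\[
N(1-\kappa)^2r^{-2\kappa}g''(V)+O(w|D^2f|),
\]
with equality for $\Phi_1$.

We check that everything else in $\E\LL f$ is $o(\ell)$. The derivatives of $f$ vanish for $W\ge Kk$, and \eqref{deriv} gives
\[
|Df|\le K,\qquad|D^nf|\le K\delta^{-3}h^{-1/2}W^{3/2-n}\quad(n=2,3).
\]
By \eqref{basic}, the errors containing $w$ have mean $o(\ell)$, and the third-order error has mean $O(\ell\delta^{-3}h^{-1/2})$. Large jumps contribute $O(k)$. The set where $M=0$ or $W\le2$ has probability $O(p)$. On it, the other jumps contribute $O(w+N\delta^{-3}h^{-1/2})$, because the normal derivative of $f$ vanishes on the axes and $f=O(h^{-1/2})$ near the corner. Since also $|g''(V)|\le Kh^{-1/2}$ for $W\ge1$, we conclude that
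\begin{equation}\label{gpp}
\E\big[r^{-2\kappa}g''(V);\,W\ge1\big]\le o(p),\qquad\text{with equality for }\Phi_1 .
\end{equation}

Now $g''(V)=h^{-1}\psi'(V/h)\chi(V/k)+k^{-1}\psi(V/h)\chi'(V/k)$. By Proposition \ref{density}, the measure $\PP(W/h\in dy)/(hp)$ converges vaguely to $q(u)\,dy$. For $W\asymp h$ we have $r^\kappa\to e^{Su}$ and $V\sim e^{-Su}W$. The ranges where $W/h$ is small or large are negligible by \eqref{basic}, because $\psi'$ is decreasing and integrable. So the first summand contributes to \eqref{gpp}
\[
p\,q(u)e^{-2Su}\int_0^\infty\psi'(e^{-Su}y)\,dy+o(p)=p\,q(u)e^{-Su}+o(p).
\]
In the same way the second contributes $-p\,q(v)e^{-Sv}+o(p)$. Hence $q(u)e^{-Su}\le q(v)e^{-Sv}$. Letting $u\dn0$ gives the first claim, since $q$ is monotone and right-continuous.

For $\Phi_1$ we repeat the argument with $k=H$. By Lemma \ref{local}(a), $\PP(|R-R'|>\theta H)=O(\theta^4)$, whereas $Hp\asymp\theta$. Thus $\PP(W\le yH)\sim yHp$ for every fixed $y>0$. The second summand now contributes $-pe^{-S}+o(p)$, and the equality in \eqref{gpp} gives $q(u)e^{-Su}=e^{-S}$.
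\end{proof}

The function $U$ yields the second inequality. Visits to the origin made together receive the weight $d$, and the others the weight $2$.

\begin{proposition}\label{flux}
For every sequence of $\eps$-couplings,
\begin{equation}\label{key}
\limsup_{N\to\infty}\,e^S\Lambda\le d\,q(0)+2\int_{(0,1]}e^{Su}\,dq(u).
\end{equation}
For $\Phi_1$, $e^S\Lambda$ converges to the right-hand side.
\end{proposition}
\begin{proof}
Fix a small $\eta>0$, and put $h_0=\lfloor N^{\eta/2}\rfloor$, $h_1=\lfloor N^\eta\rfloor$. Let $A$ be the flag which is switched on when $W=h_1$ and off when $W\le h_0$. By the remark after \eqref{balance}, it switches at rate $O(\ell/h_1)$. We apply \eqref{balance} to the product $IA$ and the function
\[
F=\one\{J=J'\}\,U/\pi_J .
\]
When $I$ is switched on, $F=0$. When $A$ is switched off, $F\le Kh_0$, so these jumps contribute $o(\ell)$. When $I$ is switched off, $A$ is on and \eqref{size} gives $F=(e^S+o(1))H/\pi_J$, apart from the negligible case $W>\sqrt N\log N$. Therefore
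\begin{equation}\label{split}
(e^S+o(1))\,\ell\Lambda=\E[IA\,\LL F;\,M\ge1]+\E[A\,\LL F;\,M=0]+\langle IF\rangle_{A\up}+o(\ell).
\end{equation}

\emph{The interior.} If $M\ge1$ and $J\ne J'$, then $\LL F=0$. If $J=J'$ and $IA=1$, then $M<H$ and $W>h_0$. Since $U$ is harmonic, the main term of \eqref{taylor} is $2N(\beta-1+\eps)U_{12}/\pi_J$. By \eqref{beta} and $U_{12}\ge0$, it is at most $Kw|D^2U|$. For $\Phi_1$ this bound holds in absolute value. By \eqref{basic} and \eqref{deriv}, the terms containing $w$ have mean $o(\ell)$, and the third-order error has mean $O(\ell\delta^{-3}/h_0)$. Large jumps contribute $O(H)$. So the first term on the right of \eqref{split} is at most $o(\ell)$, and it equals $o(\ell)$ for $\Phi_1$.

\emph{The axes.} If $R=0$ and $R'>h_0$, then \eqref{size} gives
\[
\LL F=(1+o(1))\,N\,\frac{c_{J,J'}}{\pi_{J'}}\,e^{SY}+O(1).
\]
Let $\zeta$ be smooth and vanish near $0$. Applying Proposition \ref{mixing} to $\one\{J'=j\}\zeta(Y)$ and summing over $j$, we get
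\[
\E\big[\zeta(Y)\,c_{J,J'}/\pi_{J'}\mid R=0\big]\to\int\zeta\,dq .
\]
On this axis $\one\{R'\ge h_1\}\le A\le\one\{R'>h_0\}$, and the other axis contributes equally. So the second term of \eqref{split}, divided by $\ell$, lies asymptotically between
\[
2\int_{(3\eta,1]}e^{Su}\,dq(u)\qquad\text{and}\qquad2\int_{(0,1]}e^{Su}\,dq(u).
\]

\emph{The corner.} When $A$ is switched on, $W=h_1$ and $F\le(e^{2S\eta}+o(1))R/\pi_J$. Equation \eqref{balance} for the flag $1-A$ and the function $R/\pi_J$ gives
\[
\langle R/\pi_J\rangle_{A\up}\le\lambda N\,\E\Big[\sum_j\frac{c_{J,j}}{\pi_j};\,R=0,\,R'<h_1\Big]+o(\ell)\le\ell\,\big(d\,q(3\eta)+o(1)\big).
\]
The last step uses Proposition \ref{mixing} for a smooth function of $Y$ that is constant near $0$. Letting $\eta\to0$ proves \eqref{key}.

It remains to bound the corner term from below for $\Phi_1$. Both runs jump together from a common state of level $0$ to $(1,j)$ at rate
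\[
n_j=(1-\eps)\lambda N\,\E[c_{J,j};\,R=0,\,X=X'].
\]
By Lemma \ref{local}(c) and Proposition \ref{mixing}, $\sum_jn_j/\pi_j\ge\ell\,(d\,q(0)-K\eta-o(1))$. After such a jump, $I=1$ and $A=0$ until the time $\sigma$ of Lemma \ref{local}(b). If $M_\sigma>0$, then $A$ is switched on at time $\sigma$, with $IF\ge M_\sigma/\pi_j$. Hence
\[
\langle IF\rangle_{A\up}\ge\ell\,\big(d\,q(0)-K\eta-o(1)\big).
\]
Letting $\eta\to0$ in \eqref{split} completes the proof.
\end{proof}

\section{Optimal stability}\label{sec:opt}

We first show that the interface scheme reaches the value $2$. The distance between two runs was already the main tool in \cite{Ts,BEKSY,ST}, and it was studied for the interface equation in \cite{HA}. Here ray $j$ is stretched by the factor $1/\pi_j$, and \eqref{window} is not assumed.

\begin{proposition}\label{interface}
If $\eps\to0$, then $T_N(\Phi_2,\eps)\ge2-o(1)$.
\end{proposition}
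\begin{proof}
On the event $\mathcal D=\{J\ne J',M\ge1\}$, the births and deaths of the two runs are never simultaneous. By \eqref{drift}, the convex function $f=\sqrt{1+R^2+R'^2}$ thus satisfies
\[
\LL f\ge-Kw+\frac{N}{KW}\one_{\mathcal D},
\]
where the last term comes from the deaths in the lower level. Hence $\E[W^{-1};\mathcal D]=O(p)$. The sum of $h^{-1}\one\{W\le2h\}$ over the powers $h$ of two is at most $4/W$. The number of such powers in $[\theta^3\sqrt N,\theta^2\sqrt N]$ tends to infinity, so one of them satisfies
\begin{equation}\label{pigeon}
\PP(\mathcal D,\,W\le2h)=o(hp).
\end{equation}

Put $a=R/\pi_J$ and $a'=R'/\pi_{J'}$. Let $\Delta=|a-a'|$ if $J=J'$, and $\Delta=a+a'$ otherwise. Define
\[
Z=\tfrac12\big(a+a'-g(\Delta)\big),\qquad g(0)=0,\qquad g'(y)=\min(y/h,1).
\]
Then $Z=\one\{J=J'\}M/\pi_J+O(h)$ and $h=o(H)$. So \eqref{balance} gives
\[
(1+o(1))\,\ell\Lambda=\E[I\,\LL Z].
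\]
On $\{I=1\}$, large jumps contribute $O(H)=o(\ell)$. For the other jumps there are three cases.

If $M\ge1$ and $J=J'$, then $M<H$ and the first-order terms are $O(w)$. Second-order terms arise only when $\Delta\le2h$, where $R-R'$ changes at rate $O(\eps N+h)$. They amount to $O(\eps N/h+1)=o(\ell)$. By \eqref{basic}, this case contributes $o(\ell)$.

On $\mathcal D$, the function $Z$ is constant where $\Delta\ge h$. So this case contributes $O(w+N/h)$ on $\{W\le2h\}$ and nothing elsewhere. Its mean is $o(\ell)$ by \eqref{basic} and \eqref{pigeon}.

If $M=0$, a departure of $X$ into phase $j$ changes $Z$ by
\[
\frac{1-g'(a')+2\,\one\{J'=j\}\,g'(a')}{2\pi_j}+O(1/h),
\]
and a symmetric formula holds for $X'$. Simultaneous departures occur only when $W=0$, and there the two increments add up to within $O(1/h)$. The remaining jumps contribute $O(w+N/h)$. Proposition \ref{mixing} applies to each function $\one\{J'=i\}g'(a')$, and yields
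\[
\E[\LL Z;\,M=0]=\ell\,\E\big[d-(d-2)g'(a')\mid R=0\big]+o(\ell)\ge2\ell-o(\ell).
\]
Thus $\Lambda\ge2-o(1)$, and Proposition \ref{top} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Passing to subsequences, we may assume that the limit $S$ in \eqref{window} exists in $[0,\infty]$. Then $N^{-\sqrt{2\eps}/\pi}\to e^{-2S}$. By Proposition \ref{reduce}, it suffices to prove the upper bound for $\eps$-couplings.

Let $0<S<\infty$. Integration by parts and Proposition \ref{growth} give
\[
\int_{(0,1]}e^{Su}\,dq(u)=e^S-q(0)-S\int_0^1e^{Su}q(u)\,du\le e^S-\frac{q(0)}2\,\big(e^{2S}+1\big).
\]
Propositions \ref{top} and \ref{flux} then yield
\begin{equation}\label{final}
\limsup_{N\to\infty}T\le2+q(0)e^S\,\big[(d-1)e^{-2S}-1\big].
\end{equation}
Since $0\le q(0)e^S\le q(1)=1$, the right-hand side is at most $\max\{2,1+(d-1)e^{-2S}\}$. For $\Phi_1$ every step is an equality and $q(0)e^S=1$, so
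\begin{equation}\label{tanaka}
T_N(\Phi_1,\eps)\to1+(d-1)e^{-2S}.
\end{equation}
Together with Proposition \ref{interface}, this settles the case.

Let $S=0$. The upper bound is the trivial one, $T\le d$. By monotonicity in $\eps$, \eqref{tanaka} implies that $T_N(\Phi_1,\eps)\to d$.

Let $S=\infty$. An $\eps$-coupling is also an $\eps'$-coupling for every $\eps'\le\eps$. Choose $\eps'$ in the critical window, with a limit $S'$ such that $(d-1)e^{-2S'}\le1$. Then \eqref{final} gives $\limsup T\le2$. If $\eps\to0$, Proposition \ref{interface} gives the matching lower bound.
\end{proof}

The theorem determines the degree needed to express the phase in terms of the noise. The weight of the phase in degrees $1,\dots,n$ is
\[
B_N(\Phi,n)=\limsup_{t\to\infty}\frac1t\int_0^t\sum_{j\in D}\frac1{\pi_j}\sum_{i=1}^n\|F^{(i)}_{s,j}\|_2^2\,ds .
\]
The weight in all positive degrees together is $d-1$.

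\begin{corollary}\label{chaos}
Under the assumptions of Theorem \ref{main}, let $n=n_N\to\infty$. Then
\[
\sup_\Phi B_N(\Phi,n)\to
\begin{cases}
1,&\text{if }n/\log^2N\to0,\\
d-1,&\text{if }n/\log^2N\to\infty .
\end{cases}
\]
\end{corollary}
\begin{proof}
By \eqref{mehler},
\[
1+(1-\eps)^nB_N(\Phi,n)\le T_N(\Phi,\eps)\le1+B_N(\Phi,n)+(1-\eps)^n(d-1).
\]
Apply Theorem \ref{main} with $\eps=1/(\sqrt n\log N)$. This gives the upper bound in the first case and the lower bound in the second. For the lower bound in the first case, take $\eps=n^{-1/2}$.
\end{proof}

\begin{example}
Take $d=3$, with the uniform or the cyclic switching considered in \cite{DNMS}. In both cases $\pi_j=1/3$, so $T_N/3$ is the long-run probability that the two runs have the same phase. For $\eps=y/\log^2N$, its optimal value tends to
\[
\max\Big\{\frac23,\;\frac13+\frac23\,e^{-\sqrt{2y}/\pi}\Big\}.
\]
The two branches meet at $y=\frac12\pi^2\log^22\approx2.37$. The answer is the same for both matrices, although one draws a fresh phase at every departure and the other is deterministic.
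\end{example}

\section{Conclusions}

We have computed the largest long-run stability that a causal scheme can give to the phase of the multi-type Ehrenfest process, under the diffusive scaling and for vanishing noise. With two phases, the interface scheme is stable for every irreducible switching matrix. With three or more, stability is possible exactly when $\eps\log^2N\to0$. The optimal value depends on the model only through $N$ and the number of phases.

For fixed $\eps$ we have proved only the upper bound $2+o(1)$, and we have not treated a fixed finite time. Representations that read each Poisson clock at its own random speed are not causal schemes in our sense, so the theorem does not apply to them.

\appendix

\section{Proof of Proposition \ref{single}}\label{appA}

The level is itself a Markov chain. Let $\rho$ be its stationary law. Since $\sum_l\pi_lc_{l,j}=\pi_j$, the product $\rho(k)\pi_j$ solves the balance equations of the irreducible chain $X$.

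Balancing the flows between $\{0,\dots,k\}$ and its complement gives
\begin{equation}\label{cut}
\lambda_k\rho(k)=\mu_{k+1}\rho(k+1)+\xi\sum_{i>k}\rho(i).
\end{equation}
Moreover
\begin{equation}\label{ratio}
\lambda_i/\mu_{i+1}\le\lambda_i/\mu_i\le\exp\big(K/\sqrt N-i/N\big).
\end{equation}
Hence $\rho(k)\le Kp\,e^{-k^2/(4N)}$, and summing gives $p\ge1/(K\sqrt N)$. Now \eqref{cut} shows that $|\rho(k+1)-\rho(k)|\le Kp/\sqrt N$ for $k\le\sqrt N$. This proves the expansion of $\rho$. Summing it up to a small multiple of $\sqrt N$ gives $p\le K/\sqrt N$.

The increments $s_k=m(k+1)-m(k)$ satisfy
\[
\mu_ks_{k-1}=\lambda_ks_k+1-\xi m(k),\qquad1\le k\le N,
\]
where $\lambda_N=0$ and $0\le\xi m(k)\le1$. Iterating downwards from $N$ and using \eqref{ratio}, we get
\[
0\le s_{k-1}\le\sum_{n=k}^N\frac1{\mu_n}\prod_{i=k}^{n-1}\frac{\lambda_i}{\mu_i}\le\frac K{\sqrt N}.
\]
The recursion then gives $|s_k-s_{k-1}|\le K/N$ for $k\le\sqrt N$. Finally, the fraction of time spent above level $0$ is $1-p=\lambda\ell\,m(1)$. So $s_0=(1+O(N^{-1/2}))/\ell$, and the claims on $m$ follow. \qed

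\section{Proof of Lemma \ref{local}}\label{appB}

Put $G=R'-R$.

\emph{Part (a).} By \eqref{drift}, $G\,\LL G\le-(2+\xi)G^2$. When $M\ge1$, common births and deaths change $G$ at rate at most $2|G|$. Adding the other jumps, we obtain
\[
\LL(G^2)\le-(4+2\xi)G^2+2|G|+\xi G^2+KN\big(\eps+\one\{M=0\}\big)+\eps\xi(R^2+R'^2).
\]
Taking expectations and using Proposition \ref{single} proves (a).

\emph{An excursion estimate.} Let $2\le n=o(\sqrt N)$ and start from $R=1$. Let $\tau_n$ be the exit time of $R$ from $\{1,\dots,n-1\}$, and $P_n$ the probability of exit at $n$. In this range $QR=O(\sqrt N)$ and $Q(R^2)\ge N$. Hence $nP_n=1+O(\sqrt N\,\E\tau_n)$ and $N\E\tau_n\le n^2P_n$. It follows that
\begin{equation}\label{exit}
P_n\le2/n,\qquad\E\tau_n\le2n/N .
\end{equation}
Using \eqref{exit} also at the level $\lceil\sqrt s\rceil$, we find $\PP(N\tau_n>s)\le K\min(s^{-1/2},n/s)$. Therefore $\E\sqrt{N\tau_n}\le K\log n$.

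Now start from $R=1\le R'$, and let $\sigma\le\tau_n$ be a stopping time no later than the hitting time of $\{M=0\}$. A private catastrophe occurs by time $\sigma$ with probability $O(n/N)$. Let $\mathcal M$ be the compensated sum of the changes of $G$ due to private births and deaths. Its predictable quadratic variation at time $\sigma$ is at most $K\eps N\sigma$.

The compensator $-2\eps G\,dt$ and the common atoms move $G$ towards $0$. In the absence of private catastrophes, $G$ cannot change sign without visiting $0$. Looking at its last zero, we then get $|G_\sigma|\le|G_0|+2\sup_{t\le\sigma}|\mathcal M_t|$. Lenglart's inequality \cite{Lenglart} bounds the mean of this supremum by three times the mean square root of the predictable quadratic variation. Thus
\begin{equation}\label{gap}
\E\min\big\{(|G_\sigma|-|G_0|)_+,\,n\big\}\le K\sqrt\eps\,\log n+o(1).
\end{equation}

\emph{Part (b).} We have $M_\sigma\ge R_\sigma-|G_\sigma|$ and $|G_\sigma|\le h_1$. Also $\E R_\sigma=1+O(\sqrt N\,\E\tau_{h_1})=1+o(1)$. Apply \eqref{gap} with $n=h_1$, and note that $\sqrt\eps\log h_1\le K\eta$ by \eqref{window}.

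\emph{Part (c).} Let $f=\min(|G|,h_1)$. The excursions of $M$ from $0$ start at mean rate at most $2\lambda\ell$. By \eqref{exit} and \eqref{gap} with $n=\lfloor h_1\log N\rfloor$, the mean increase of $f$ over one of them is at most $K\eta+o(1)$. Hence $\E[\LL f;M\ge1]\le(K\eta+o(1))\ell$.

If $R=0<R'$, the two runs do not jump together and $f$ is concave in $R'$. So $\LL f\le-\lambda N\one\{R'\le h_1\}+Kw$, and similarly on the other axis. If $W=0$, then $\LL f\le2\lambda N(\one\{J\ne J'\}+\eps)$. From $\E\LL f=0$ we deduce
\[
\PP(1\le R'\le h_1\mid R=0)\le K\eta+o(1)+\PP(R'=0,\,J\ne J'\mid R=0).
\]
It remains to show that the last probability tends to $0$.

Consider the flag which records whether $X=X'$ held at the latest visit to $\{M=0\}$. It can be switched off only if a private atom moves one of the runs, either at a common state of level $0$ or during an excursion that started with $X=X'$. By \eqref{exit} with $n=\lceil\eps^{-1/2}\rceil$, the second event has probability $O(1/n+\eps n)=O(\sqrt\eps)$ per excursion. So the flag is switched off, and hence on, at mean rate $O(\sqrt\eps\,\ell)$.

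Suppose that the runs are at $(0,l)$ and $(0,l')$ with $l\ne l'$. Take a shortest path from $l$ to $l'$ along positive entries of ${\bf C}$. With probability at least $1/K$, the next jumps carry $X$ along this path, alternating between levels $1$ and $0$, while $X'$ does not move. The flag is then switched on within $2d$ jumps. Each switching accounts for at most $2d$ such visits, and these states are left at rate at least $\lambda N$. Therefore $N\,\PP(W=0,J\ne J')=O(\sqrt\eps\,\ell)$, which proves (c). \qed

\end{document}
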